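\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[The equi-energy sampler and its limiting chain]{A note on how long the equi-energy sampler passes for a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In `A note on convergence of the equi-energy sampler' [arXiv:0711.0164], Andrieu, Jasra, Doucet \& Del Moral observe that the sampler should imitate its limiting Markov chain over a lag which grows with the iteration $n$. We ask how fast the lag may grow when imitation is measured in total variation. For uniformly ergodic kernels and any number of levels, the critical lag lies between $\sqrt n$ and $n$. Its position depends on the mutation which those authors apply after each exchange. With one feeding chain, and mutation densities of order $|x-z|^{s-D}$ in dimension $D$, it is $n^{D/(2D-4s)}$ if $D>4s$ and $n$ if $D<4s$. Thus hit-and-run has critical dimension four. For an observer who also sees the feeding chain, the critical dimension is $2s$, and above it the critical lag is $n^{s/(D-s)}$. For bounded densities we find the limiting distance at lags proportional to $n$, and show that the relative entropy of a whole run is asymptotic to $\kappa\log n$, with $\kappa$ explicit.
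\end{abstract}

\section{Introduction}

This note concerns the law of long stretches of output of the equi-energy (EE) sampler of Kou et al.~(2006). The sampler moves by proposing states from the stored history of a feeding process, so it is not Markovian. Replacing that history by the distribution it approximates gives a Markov kernel $P$, the \emph{limiting kernel}. The algorithm is described in Section 2.

Kou et al.\ argued that the sampler is asymptotically equivalent to the chain with kernel $P$. Andrieu et al.~(2007, Section 3.1) replied that convergence of single transitions is not enough: one needs the joint law of $\tau$ consecutive states to converge, with $\tau$ increasing in $n$. They went on to prove a law of large numbers by a different route. We ask for the largest admissible $\tau$, which we call the \emph{horizon}. Below it, no test can tell the output from the limiting chain. Above it, some test does so with vanishing error. To our knowledge this question has not been studied; related work is discussed in Section 3.

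The answer turns on a detail of the algorithm in Andrieu et al., namely that a state taken from the history is mutated before it is output. If the mutation can leave the state unchanged, the horizon is $\sqrt n$ (Theorem \ref{t:gen}). If it has a bounded density, the horizon is $n$ (Theorem \ref{t:bdd}). Our main result, Theorem \ref{t:main}, treats singular densities, for which every intermediate power of $n$ occurs. For hit-and-run in dimension $10$, for instance, the horizon is $n^{5/8}$, and it falls to $n^{1/9}$ if the feeding chain is disclosed. Theorem \ref{t:main} is proved for one feeding chain, and the other two theorems for any number. All results are in Section 4.

\section{Notation and Algorithm}

\subsection{Notation}

The state space $E$ is Polish. It is partitioned into rings $E_1,\dots,E_d$, and $E(x)$ is the ring containing $x$. For a probability $\mu$, put $\mu_x=\mu(\,\cdot\,|E(x))$, with $\mu_x=\delta_x$ if $\mu(E(x))=0$. We write $\|\cdot\|_{\rm tv}$ for total variation distance, $H(\cdot|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $X_{a:b}=(X_a,\dots,X_b)$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $\tau$.

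\subsection{Algorithm}

Let $\pi_1,\dots,\pi_r$, $r\ge2$, be equivalent probabilities charging every ring, and let $K_i$ be a Markov kernel preserving $\pi_i$. Put $w_i=d\pi_i/d\pi_{i-1}$ and $\alpha_i(x,y)=1\wedge w_i(y)/w_i(x)$. Set $K_{\mu,1}=K_1$ and, for $i\geq2$,
\begin{equation}\label{ker}
K_{\mu,i}(x,\cdot)=K_i(x,\cdot)+\epsilon\int\mu_x(dy)\,\alpha_i(x,y)\,[K_i(y,\cdot)-K_i(x,\cdot)].
\end{equation}
In words: with probability $\epsilon$ an exchange with a draw from $\mu_x$ is attempted, and in all cases $K_i$ is then applied. This is the kernel of Andrieu et al.~(2007).

All levels start at time $0$ from fixed points. At time $n\ge1$, for $i=1,\dots,r$ in turn,
\[
X_n^i\sim K_{S_n^{i-1},i}(X_{n-1}^i,\cdot),\qquad S_n^i=\frac1{n+1}\sum_{j=0}^n\delta_{X_j^i}.
\]
The limiting kernels are $P_1=K_1$ and $P_i=K_{\pi_{i-1},i}$, and $P_i$ preserves $\pi_i$. We drop the index at the top level, and write $Y=X^{r-1}$ and $S_n=S_n^{r-1}$. Let $\G_n$ be generated by all levels up to time $n$, and $\Y$ by the entire paths of the levels below $r$. Given $\Y$, the process $X$ is Markov with kernels $K_{S_n}$.

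Let $\Q$ be the law of a block of the stationary $P$-chain, the length being clear from the context, and $\Q_x$ that of the chain started at $x$. Define
\[
\Delta(n,\tau)=\|\Law(X_{n:n+\tau})-\Q\|_{\rm tv},\qquad
\Delta^*(n,\tau)=\E\|\Law(X_{n:n+\tau}|\Y)-\Q\|_{\rm tv}.
\]
Both increase with $\tau$, and $\Delta\le\Delta^*$. We say that \emph{the horizon is $a_n$} if $\Delta(n,\tau_n)\to0$ whenever $\tau_n/a_n\to0$, and $\Delta(n,\tau_n)\to1$ whenever $\tau_n/a_n\to\infty$. The \emph{conditional horizon} is defined likewise from $\Delta^*$.

\medskip\noindent\emph{\textbf{Remark 1}. Andrieu et al.~(2007, Section 3.2) stress the difference between conditioning on the feeding chain and integrating over it. The two horizons measure this difference at the level of paths.}

\section{Discussion of Previous Results}

\subsection{Limit theorems for the sampler}

Convergence of marginals and laws of large numbers for several levels are proved by Fort et al.~(2011) and Schreck et al.~(2013). Rates for the marginals of related samplers are given by Atchad\'e \& Wang (2015), and finite sample bounds by Pillai \& Smith (2013). Bercu et al.~(2012) and Fort et al.~(2014) prove central limit theorems for interacting chains, in which the feeding process adds a term to the asymptotic variance.

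These results concern one marginal, or the average of a fixed function. The extra variance suggests that the horizon is at most $n$, and this is how we prove that bound. It says nothing about shorter blocks, where the tests we use look for rare near-coincidences.

\subsection{Finite exchangeability}

The closest results concern sampling from a list of $n$ items. Sampling with and without replacement are indistinguishable for $o(\sqrt n)$ draws, and for $o(n)$ draws on a finite alphabet (Diaconis \& Freedman 1980). Han \& Niles-Weed (2024, Theorem 1.5) show that noise can replace the finite alphabet: $o(n)$ draws are allowed if each passes through a channel of finite $\chi^2$-capacity.

So the two extreme scales have known analogues. The kernels of Theorem \ref{t:main}, however, have infinite $\chi^2$-capacity when $D\ge2s$. That range includes the transition at $D=4s$ and all the intermediate exponents. Moreover, our list is a Markov chain, and it is sampled adaptively.

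\section{Indistinguishability Results}

\subsection{Assumptions}

The first two assumptions are in force throughout.
\begin{itemize}
\item[(\textbf{A1})] (\emph{Minorization}): $0<\epsilon<1$, and $K_i(x,\cdot)\ge\phi\nu_i$ for all $i,x$, where $\phi\in(0,1)$ and the $\nu_i$ are probabilities.
\item[(\textbf{A2})] (\emph{Weights}): each $w_i$ is bounded away from $0$ and $\infty$.
\item[(\textbf{A3})] (\emph{Non-triviality}): for some bounded $g$, there is a ring on which $Kg$ is not $\pi$-a.e.\ constant.
\item[(\textbf{A4})] (\emph{Singular densities}): $r=2$, and $E$ has a metric $|x-z|\le1$ and a finite measure $\lambda$ such that, for all $y\in E$ and $u\le1$,
\[
cu^D\le\lambda(B(y,u)\cap E(y))\le\lambda(B(y,u))\le Cu^D.
\]
For some $0<s<D$, the kernels $K_1,K_2$ have $\lambda$-densities with
\[
c|x-z|^{s-D}\le k_i(x,z)\le C|x-z|^{s-D}.
\]
\item[(\textbf{A5})] (\emph{Bounded density}): $K(x,dz)=k(x,z)\pi(dz)$ with $c\le k\le C$.
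\end{itemize}

\subsection{Discussion of Assumptions}

The minorization is that of Andrieu et al.~(2007). Their almost sure lower bound on the masses of the rings is not needed. With $\rho=1-(1-\epsilon)\phi$ we have $K_{\mu,i}(x,\cdot)\ge(1-\rho)\nu_i$, so all these kernels contract total variation by the factor $\rho$.

Some condition like (A3) is necessary. If $K(x,\cdot)$ depends only on the ring of $x$, then $K_\mu=K$ and the sampler is exactly Markovian. Note that (A4) implies (A3), with $g$ the indicator of a small ball.

Here are two examples of (A4). In both, the $\pi_i$ have smooth positive densities and the rings are finite unions of Lipschitz domains. The first is hit-and-run on real projective space of dimension $D\geq2$: choose a uniform line through $x$, and draw from $\pi_i$ restricted to it. This has $s=1$. The second is the Langevin diffusion on a torus, run for an independent Gamma$(s/2)$ time. By Gaussian heat kernel bounds, this realizes any $s\in(0,D)$.

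\subsection{Fluctuations}

This section collects tools. The method is the Poisson equation approach of Andrieu et al.~(2007), Bercu et al.~(2012) and Fort et al.~(2014). We give proofs because we need rings and arbitrary $r$.

Let $\HH_i$ be the space of $h\in L^2(\pi_i(dx)P_i(x,dz))$ with $\int P_i(x,dz)h(x,z)=0$. Finite sums of functions $b(x)[g(z)-P_ig(x)]$, with $b,g$ bounded, are called \emph{elementary}. They are dense in $\HH_i$. For bounded $f$, put $\hat f=\sum_{m\ge0}(P_i^mf-\pi_if)$ and $\nabla_if(x,z)=\hat f(z)-P_i\hat f(x)$. With $\Sigma^i_m(h)=\sum_{k=1}^mh(X^i_{k-1},X^i_k)$, the Poisson equation gives
\begin{equation}\label{pois}
(m+1)[S_m^i-\pi_i](f)=\Sigma_m^i(\nabla_if)+O(\|f\|_\infty).
\end{equation}
For $i\ge2$ and bounded $h$, define
\begin{align*}
a_h(x,y)&=\alpha_i(x,y)\int[K_i(y,dz)-K_i(x,dz)]h(x,z),\\
L_ih(x,y)&=\frac{\epsilon\,\I_{E(x)}(y)}{\pi_{i-1}(E(x))}\big[a_h(x,y)-(\pi_{i-1})_x(a_h(x,\cdot))\big],
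\end{align*}
and $T_ih(y)=\int\pi_i(dx)L_ih(x,y)$. Both $L_ih(x,\cdot)$ and $T_ih$ are $\pi_{i-1}$-centred. If $\mu(E(x))>0$, then
\begin{equation}\label{lin}
\mathcal D_\mu h(x):=\int[K_{\mu,i}-P_i](x,dz)h(x,z)=\frac{\pi_{i-1}(E(x))}{\mu(E(x))}\,\mu(L_ih(x,\cdot)).
\end{equation}
The variables in the acceptance probability can be separated:
\begin{equation}\label{cake}
\alpha_i(x,y)\I_{E(x)}(y)=\frac1{w_i(x)}\int_0^{w_i(x)}\I\{y\in E(x),\,w_i(y)>u\}\,du.
\end{equation}
Hence, for elementary $h$, we can write $L_ih(x,y)=\int_0^1\chi_\theta(x)f_\theta(y)d\theta$ with $\pi_{i-1}f_\theta=0$. Here $\chi_\theta$ and $f_\theta$ are bounded in terms of the sup norms of the functions $b,g$ making up $h$. Put $V(\mu)=\int_0^1|\mu f_\theta|d\theta+\sum_e|[\mu-\pi_{i-1}](E_e)|$. Then
\begin{equation}\label{quad}
\|\mathcal D_\mu h\|_\infty\le CV(\mu),\qquad\sup_x|\mathcal D_\mu h(x)-\mu(L_ih(x,\cdot))|\le CV(\mu)^2.
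\end{equation}
Indeed, this follows from (\ref{lin}) if every ring has at least half its $\pi_{i-1}$-mass, and otherwise $V(\mu)\ge c$.

Let $M_m^i(h)=\Sigma_m^i(h)-\sum_{k=1}^m\mathcal D_{S_k^{i-1}}h(X^i_{k-1})$, with $\mathcal D=0$ at level $1$. This is a martingale with bounded increments. Finally, put
\[
\Lambda_1=\nabla_{r-1},\qquad\Lambda_l=\nabla_{r-l}T_{r-l+1}\Lambda_{l-1},\qquad A_l=\Lambda_lT_r\qquad(l<r),
\]
and $Z_t^n(h)=n^{-1/2}\sum_{n<k\le nt}h(X_{k-1},X_k)$ for $t\geq1$.

\begin{lem}\label{l:fl}
Let $f$ be bounded, and let $\eta^i_n$ be the law of $X_n^i$ given the levels below $i$.

{\rm(i)} For $p\ge1$, the $L^p$ norms of $[S_n^i-\pi_i](f)$ and $[\eta_n^i-\pi_i](f)$ are at most $C_p\|f\|_\infty(n+1)^{-1/2}$.

{\rm(ii)} Let $B^i$ be independent cylindrical Brownian motions on the $\HH_i$. Jointly for finitely many times and elementary functions, $n^{-1/2}M^i_{\lfloor nt\rfloor}(h)\Rightarrow B_t^i(h)$ and
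\[
Z_t^n(h)\Rightarrow Z_t(h)=B_t^r(h)-B_1^r(h)+\int_1^t\Theta_u(h)du,
\]
where
\[
\Theta_t(h)=\frac1t\sum_{l=1}^{r-1}\int_0^t\frac{\log^{l-1}(t/u)}{(l-1)!}\,dB_u^{r-l}(A_lh).
\]
For the limiting chain, $Z^n$ has the same limit without $\Theta$.

{\rm(iii)} If $\pi_{r-1}f=0$, then $n\E[S_n(f)^2]\to\sum_{l<r}\binom{2l-2}{l-1}\|\Lambda_lf\|^2$.
\end{lem}

\begin{proof}
(i) We use induction on $i$. The hypothesis at level $i-1$ gives $\|V(S_k^{i-1})\|_{L^p}\le Ck^{-1/2}$. The first bound then follows from (\ref{pois}), (\ref{quad}) and Burkholder's inequality. For the second, apply (\ref{quad}) to
\[
\eta^i_nf-\eta^i_0P_i^nf=\sum_{k=1}^n\eta^i_{k-1}[K_{S_k^{i-1},i}-P_i](P_i^{n-k}f-\pi_if),
\]
where the last function has sup norm at most $2\rho^{n-k}\|f\|_\infty$.

(ii) By (\ref{quad}), $\Sigma_m^i(h)-M_m^i(h)$ equals $\int_0^1\sum_kS_k^{i-1}(f_\theta)\chi_\theta(X_{k-1}^i)d\theta$, up to $O(\log m)$ in $L^1$. Given the lower levels, the inner sum has variance at most $C\sum_kS_k^{i-1}(f_\theta)^2$, by contraction. So we may replace $\chi_\theta(X^i_{k-1})$ by $\eta^i_{k-1}\chi_\theta$, and then by $\pi_i\chi_\theta$ using (i), with errors of the same order. With (\ref{pois}), this gives
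\begin{equation}\label{rec}
\Sigma_m^i(h)=M_m^i(h)+\sum_{k=1}^m\frac{\Sigma_k^{i-1}(\nabla_{i-1}T_ih)}{k+1}+O_{L^1}(\log m).
\end{equation}
Martingales at different levels are orthogonal, since the levels are updated in turn. By (\ref{quad}) and (i), $m^{-1}\langle M^i(h),M^i(h')\rangle_m\to\langle h,h'\rangle_{\HH_i}$ in $L^1$. The martingale functional central limit theorem therefore applies. Now iterate (\ref{rec}) and use the continuous mapping theorem. Indices $k\le\delta n$ are negligible as $\delta\to0$, because $\E|M^i_k(h)|\le C\sqrt k$. The $l$-th iterate of the map $B\mapsto\int_0^tB_u\,du/u$ has derivative $t^{-1}\int_0^t\log^{l-1}(t/u)dB_u/(l-1)!$, which gives $\Theta$.

(iii) The same iteration, started at level $r-1$, shows that $\sqrt nS_n(f)$ converges in law to $\sum_l\int_0^1\log^{l-1}(1/u)dB_u^{r-l}(\Lambda_lf)/(l-1)!$. Second moments converge by (i).
\end{proof}

In logarithmic time, $\vartheta_u=e^{u/2}\Theta_{e^u}$ is a stationary Gaussian process with exponentially decaying covariance. The spectral density of $\vartheta(h)$ is $\sum_l(\omega^2+\frac14)^{-l}\|A_lh\|^2$. Observing $Z$ on $[1,e^v]$ amounts to observing $\vartheta$ on $[0,v]$ in independent standard white noise.

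\subsection{General Bounds}

\subsubsection{Strategy of the Proof}

To show that $\Delta$ is small, we evaluate the block backwards from renewal times, as in perfect simulation (Murdoch \& Green 1998). The result is exactly Markovian unless some stored state is consulted twice. Conversely, a state which is selected twice leaves a trace in the output, and the following lemma detects it.

\begin{lem}\label{l:birth}
Let $G$ be a subset of a ring with $\pi(G)>0$. Let $\Gamma_n\subset E^2$ and $\beta_n=\inf_{y\in G}K(y,\cdot)^{\otimes2}(\Gamma_n)$. If $\tau_n\le n$, $\tau_n^2\beta_n/n\to\infty$ and $\tau_n^2\pi^{\otimes2}(\Gamma_n)\to0$, then $\Delta(n,\tau_n)\to1$.
\end{lem}

\begin{proof}
Let $\mathcal J=\{j\le n:Y_j\in G\}$. By Lemma \ref{l:fl}, $|\mathcal J|\ge cn$ with probability tending to one. Choose $m$ so that $K^{m-1}(x,G)\ge\pi(G)/2$ for all $x$. Taking $m-1$ steps without exchange and then one accepted exchange shows that
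\begin{equation}\label{minor}
K_{S_{k+1}}\cdots K_{S_{k+m}}(x,\cdot)\ge\frac cn\sum_{j\in\mathcal J}K(Y_j,\cdot),\qquad n\le k\le2n.
\end{equation}
Given $\Y$, we may therefore attach independent marks to the times $n+m,n+2m,\dots$. A mark equals each $j\in\mathcal J$ with probability $c/n$, and is otherwise void. At a time marked $j$, the state is an independent draw from $K(Y_j,\cdot)$.

Count the $j$ which occur as marks in both the first and the last third of the block. The mean of this count is at least $c\tau_n^2/n\to\infty$. Its variance is at most its mean, since the indicators are negatively correlated. Each such $j$ independently yields a pair in $\Gamma_n$ with probability at least $\beta_n$. So, with probability tending to one, some pair of states from these two thirds lies in $\Gamma_n$. Under $\Q$ the two thirds can be coupled with independent ones, and this event has probability at most $C\rho^{\tau_n/3}+C\tau_n^2\pi^{\otimes2}(\Gamma_n)\to0$.
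\end{proof}

\subsubsection{Main Result}

\begin{thm}\label{t:gen}
Let $r\ge2$.

{\rm(a)} $\Delta(n,\tau)\le C(\tau+1)/\sqrt n$.

{\rm(b)} If $\pi$ has no atoms and $\int\pi(dx)K(x,\{x\})>0$, the horizon is $\sqrt n$.

{\rm(c)} Under {\rm(A3)}, $\Delta(n,\tau_n)\to1$ whenever $\tau_n/n\to\infty$.
\end{thm}

\begin{proof}
(a) Attach to each site $(i,k)$ the independent randomness needed for one transition. With probability $1-\rho$ the transition is a \emph{renewal}, that is, a draw from $\nu_i$. An exchange is implemented by drawing independent uniform labels $J\in\{0,\dots,k\}$ until $X_J^{i-1}$ is in the current ring.

We evaluate sites on demand. A \emph{call} to $(i,k)$ returns at once if there is a renewal. Otherwise it calls $(i,k-1)$, and then any sites $(i-1,J)$ needed for an exchange. The block is obtained from calls to $(r,n),\dots,(r,n+\tau)$, the last $\tau$ of which use the value just computed as their predecessor. A \emph{failure} occurs if a site is called twice, or if a site with $k=0$ is called. An empty ring leads to a failure.

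In the \emph{ideal} procedure every call uses fresh randomness, and time may become negative (take $J=0$ when $k\le0$). The two procedures can be coupled until the first failure. By induction on $i$, an ideal call at level $i$ returns an exact draw from $\pi_i$: it starts from $\nu_i$ and applies the residual kernel of $P_i$ a geometric number of times. By Wald's identity, it generates a number of calls with finite mean. So the ideal block has law $\Q$, and uses at most $C(\tau+1)$ calls on average. It remains to bound its failure probability.

The shape of the ideal tree of calls does not depend on the labels, and we condition on it. Except on an event of probability $C\rho^{n/2}$, all top-level calls have times at least $n/2$. The calls at a level $i<r$ form strings with times $J,J-1,\dots$. For such a call $v$, let $k_v$ be its time and $t_v$ the time of the exchange which started its string. Put $W_i=\sum_v(t_v+1)^{-1/2}$, the sum being over level $i$.

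Condition also on the times at higher levels, and suppose that no failure occurs there. Then $k_v=0$ has probability at most $(t_v+1)^{-1}$. Two calls in different strings coincide with probability at most $[(t_v+1)(t_{v'}+1)]^{-1/2}$. So failure at level $i$ has probability at most $1\wedge(W_i+W_i^2)\le2W_i$. Moreover,
\[
\E[(k_v+1)^{-1/2};\,k_v\ge0]\le2(t_v+1)^{-1/2}.
\]
By downward induction, the mean of $W_i$ on the event of no higher failure is at most $Cn^{-1/2}$ times the number of calls. This proves (a).

(b) Use (a), and Lemma \ref{l:birth} with $\Gamma_n$ the diagonal and $G$ a set on which $K(y,\{y\})\ge c$.

(c) We first find an elementary $h$ with $A_1h\ne0$. Suppose that $\nabla_{r-1}f=0$ in $\HH_{r-1}$. By the minorization, $P_{r-1}\hat f$ is a.e.\ constant. Hence so is $\hat f$, and so is $f$. Thus $A_1h=0$ forces $T_rh=0$ a.e. Take $g$ from (A3), and suppose this holds for $h=b(x)[g(z)-Pg(x)]$ for every $b$. Then, on each ring,
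\[
(w_r(x)\wedge w_r(y))\,(Kg(y)-Kg(x))
\]
is a.e.\ a function of $x$ alone. Being antisymmetric, it vanishes a.e., contrary to (A3).

For such an $h$, the variables $2^{-j/2}[Z_{2^{j+1}}(h)-Z_{2^j}(h)]$, $j\ge0$, form a stationary Gaussian sequence. Their correlations tend to zero, and their variance exceeds $\|h\|^2$. Without $\Theta$ they are independent with variance $\|h\|^2$. The mean square of the first $m$ of them separates the two laws as $m\to\infty$. By Lemma \ref{l:fl}, $\lim_m\liminf_n\Delta(n,2^mn)=1$.
\end{proof}

\noindent\emph{\textbf{Remark 2}. Part (b) covers Metropolis kernels. It also holds, for every $K$, if $\pi$ has no atoms and no mutation follows the exchange, as in Kou et al.~(2006). One replaces $K_i(y,\cdot)$ by $\delta_y$ in the exchange terms of the proofs of (a) and of Lemmas \ref{l:fl}(i) and \ref{l:birth}. The two versions of the sampler can therefore have different horizons.}

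\subsection{Singular Densities}

\subsubsection{Strategy of the Proof}

Assume (A4). We cannot condition on $Y$, since the conditional horizon is too short. Instead, we disclose the rings and renewal times of $Y$, and which stored states are selected, but not their positions. The posterior mean of $S_k$ is then a martingale, and each step updates only one renewal tour. The posterior of a stored state carries one smoothing by the kernel, and the next mutation adds a second. This is why $2s$ replaces $s$.

Put $R_a(x,z)=|x-z|^{a-D}$ for $0<a<D$. These kernels are at least $1$, decrease in $a$, and have bounded $\lambda$-integrals. Summation over dyadic annuli gives
\begin{equation}\label{conv}
R_a*R_b\le CR_{a'}\qquad(0<a'\le a+b,\ a'<D),
\end{equation}
where $*$ denotes composition under $\lambda$. It also shows that $R_s^{*m}$ is bounded for large $m$. In particular, $\pi_1$ and $\pi_2$ have densities between $c$ and $C$.

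Let $\psi(u)=u^2$ for $|u|\le1$, and $\psi(u)=2|u|-1$ otherwise. This function is convex, lies between $|u|\wedge u^2$ and twice that, and satisfies $\psi(bu)\le b^2\psi(u)$ for $b\ge1$. Also $|\psi'(u+v)-\psi'(u)|\le2\psi'(|v|)$, so that
\begin{equation}\label{vbe}
\psi(u+v)\le\psi(u)+\psi'(u)v+2\psi(v).
\end{equation}
This yields a martingale inequality of the type of von Bahr \& Esseen (1965). Since $\lambda\{R_a(x,\cdot)>v\}\le Cv^{-D/(D-a)}$, we have for all $u>0$
\begin{equation}\label{weak}
\sup_x\int\psi(uR_a(x,z))\lambda(dz)\le Cu^{q(a)},\qquad q(a)=\frac D{D-a}\wedge2,\quad a\ne\frac D2.
\end{equation}
We fix $\sigma$, $a$ and $q=q(a)$ as follows.
\begin{itemize}
\item If $D>4s$, take $\sigma=s$ and $a=2s$, so that $q=D/(D-2s)$.
\item If $D=4s$, take $\sigma<s$ and $a=\sigma+s$, so that $q$ is as close to $2$ as we wish.
\item If $D<4s$, take $(D/2-s)\vee0<\sigma<s\wedge D/2$ and $a$ slightly above $D/2$, so that $q=2$.
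\end{itemize}
In each case $\sigma\le s$, $a\le\sigma+s$ and $\sigma q<2s\wedge D$. By (\ref{conv}), the last inequality gives
\begin{equation}\label{pair}
\iint|x-x'|^{-\sigma q}(R_s*R_s)(x,x')\lambda(dx)\lambda(dx')<\infty.
\end{equation}

\begin{lem}\label{l:star}
Let $x_1,\dots,x_m$ be distinct points with least mutual distance $\delta$, where $\delta=1$ if $m\le1$. Let $g$ be the probability density on a ring $F$ which is proportional to $\prod_jR_s(y,x_j)$. Then
\[
\int\psi\Big(\frac1n\int_F g(y)R_s(y,z)\lambda(dy)\Big)\lambda(dz)\le C^{m+1}\delta^{-\sigma q}n^{-q}.
\]
\end{lem}

\begin{proof}
Let $m\ge2$ and $y\in F$. Let $\delta_1\le\delta_2$ be the two smallest of the distances $|y-x_j|$, the first attained at $j_0$. For $y'\in B(y,\delta_2)\cap F$, we have $|y'-x_{j_0}|\le2\delta_2$, and $|y'-x_j|\le2|y-x_j|$ for $j\ne j_0$. The normalizing constant of $g$ is therefore at least $c^m\delta_2^{s}\prod_{j\ne j_0}R_s(y,x_j)$. As $\delta_2\ge\delta/2$,
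\[
g(y)\le C^m\delta_1^{s-D}\delta_2^{-s}\le C^m\delta_1^{\sigma-D}\delta_2^{-\sigma}\le C^m\delta^{-\sigma}\sum_jR_\sigma(y,x_j).
\]
If $m\le1$, then $g\le CR_\sigma(\cdot,x)$ for some $x$, because $R_s\ge1$. Now apply (\ref{conv}) and (\ref{weak}).
\end{proof}

\subsubsection{Main Result}

\begin{thm}\label{t:main}
Assume {\rm(A4)}.

{\rm(a)} The horizon is $n^{D/(2D-4s)}$ if $D>4s$, and $n$ if $D<4s$.

{\rm(b)} The conditional horizon is $n^{s/(D-s)}$ if $D>2s$, and $n$ if $D<2s$.

At $D=4s$ (respectively $D=2s$), the distance $\Delta$ (respectively $\Delta^*$) tends to $0$ if $\tau_n=O(n^\gamma)$ with $\gamma<1$, and to $1$ if $\tau_n/n\to\infty$.
\end{thm}

\begin{proof}
\emph{Step 1: long blocks.} Theorem \ref{t:gen}(c) deals with $\tau/n\to\infty$. In the remaining cases we may assume $\tau\le n$.

If $D>4s$ and $\tau\gg n^{D/(2D-4s)}$, there are $u_n$ with $\tau^2u_n^{2s}/n\to\infty$ and $\tau^2u_n^D\to0$. Since $K(y,B(y,u))\ge cu^s$, Lemma \ref{l:birth} applies with $\Gamma_n=\{|z-z'|\le2u_n\}$. So $\Delta\to1$.

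If $D>2s$ and $\tau\gg n^{s/(D-s)}$, choose $u_n$ with $\tau u_n^s\to\infty$ and $\tau nu_n^D\to0$. By (\ref{minor}), the block comes within $u_n$ of $\{Y_0,\dots,Y_n\}$ with probability tending to one. Under $\Q$, and for any fixed $Y$, this has probability at most $C\tau nu_n^D$. So $\Delta^*\to1$.

\smallskip
\emph{Step 2: reduction for short blocks.} We may assume $\tau\to\infty$ and $\tau=o(n)$. Restarting $X$ from $\pi$ at time $n-\tau$ changes the conditional law of the block by at most $\rho^\tau$. After renaming $n$ and $\tau$, we may thus suppose that $X_n\sim\pi$ is independent of $Y$.

Let $(\F_k)$ be a filtration to which $X$ is adapted. Let $h_k=1-\int\sqrt{p_kq_k}\,d\lambda$, where $p_k$ is the density of $X_k$ given $\F_{k-1}$ and $q_k$ is that of $P(X_{k-1},\cdot)$. We claim that
\begin{equation}\label{hell}
\sum_{k=n+1}^{n+\tau}\E h_k\to0\quad\Longrightarrow\quad\Delta(n,\tau)\to0.
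\end{equation}
This is a Hellinger criterion in the manner of Kabanov et al.~(1986). By convexity, it suffices to prove it for the natural filtration of the block. Let $M$ be the product of $\sqrt{q_k/p_k}(X_k)/(1-h_k)$ over those $k$ for which $h_{n+1}+\dots+h_k\le\delta$. Then $\E M=1$ and $\E M^2\le(1-\delta)^{-2}$. With probability tending to one, every $k$ is included. As $\delta$ is arbitrary, the likelihood ratio tends to $1$ in probability, proving (\ref{hell}). If $\F_k=\Y\vee\sigma(X_{n:k})$, the same argument, applied to the joint law of $Y$ and the block, gives $\Delta^*\to0$.

\smallskip
\emph{Step 3: the disclosed information.} Write $K_1=\phi'\pi_1+(1-\phi')\tilde K$, with $\phi'$ so small that $\tilde K$ also has density comparable to $R_s$. The draws from $\pi_1$ cut $Y$ into independent \emph{tours} of geometric length. Let $\T(j)$ be the set of indices in the tour of $j$. Given these sets, $Y_j\sim\pi_1$ for each $j$ outside the first tour.

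For each step $k\in(n,n+\tau]$ and ring $e$, draw $J_{k,e}$ uniformly from $\{j\le k:Y_j\in E_e\}$, and draw $\zeta_{k,e}\sim K_2(Y_{J_{k,e}},\cdot)$. These draws are made independently given $Y$. Let $J_k,\zeta_k$ be the pair for the ring of $X_{k-1}$. With probability $\epsilon\alpha(X_{k-1},Y_{J_k})$ there is a \emph{jump}, and $X_k=\zeta_k$. Otherwise $X_k\sim K_2(X_{k-1},\cdot)$. This realizes (\ref{ker}). By (A1) and (A2), the jump probability is bounded away from $0$ and $1$.

Let $\F_n$ be generated by $X_n$, the index sets of the tours, and the rings of all the $Y_j$. Let $\F_k$ add to $\F_{k-1}$ the index $J_k$, the jump indicator and $X_k$. The event $\Omega=\{S_n(E_e)\ge\pi_1(E_e)/2\text{ for all }e\}$ is in $\F_n$, and its complement has probability $O(1/n)$. We work on $\Omega$, where $J_{k,e}$ takes any given value with conditional probability at most $C/n$. We use two facts.

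(F1) Given $\F_k$, the tours are independent, and step $k$ changes the law of the tour of $J_k$ only. Indeed, $J_k$ is independent of $Y$ given $\F_{k-1}$, and the likelihood of the other two observations involves $Y$ only through $Y_{J_k}$.

(F2) Let $j$ be outside the first tour. Given $\F_n$, the joint density of $Y_j$ and its neighbours $Y_{j\pm1}$ in the tour is at most $CR_s(y_{j-1},y_j)R_s(y_j,y_{j+1})$, a factor being omitted for a missing neighbour. In particular, $Y_j$ has a bounded density. To see this, fix $m$ with $R_s^{*m}$ bounded, and condition also on all $Y_l$ with $|l-j|>m+1$. The normalizing constant is at least $c$, since it is an integral of a bounded number of factors $\geq c$ over a product of rings. In the numerator, drop the ring constraints and integrate out the unwanted coordinates. On each side this leaves a bounded factor, whether or not the tour ends within that range.

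\smallskip
\emph{Step 4: one transition.} Let $\bar S=\E[S_k|\F_{k-1}]$. The ring masses of $S_k$ are $\F_n$-measurable, so the law of $X_k$ given $\F_{k-1}$ is $K_{\bar S}(X_{k-1},\cdot)$. Let $G_\theta$, $0\le\theta\le1$, be a piecewise linear parametrization of the sets $E_e\cap\{w_2>u\}$, $0\le u\le\sup w_2$. By (\ref{lin}) and (\ref{cake}), on $\Omega$,
\[
|p_k(z)-q_k(z)|\le CV_1(z)+CV_0\,k_2(X_{k-1},z),
\]
where
\[
V_1(z)=\int_0^1\big|[\bar S-\pi_1](\I_{G_\theta}k_2(\cdot,z))\big|d\theta,\qquad V_0=\int_0^1\big|[\bar S-\pi_1](G_\theta)\big|d\theta.
\]
Here we used $\int\pi_1(dy)k_2(y,z)\le C\le C'k_2(X_{k-1},z)$. Now $q_k\ge(1-\epsilon)k_2(X_{k-1},\cdot)\ge c$, and $(\sqrt u-\sqrt v)^2\le|u-v|\wedge(|u-v|^2/v)$. Hence $h_k\le C\int\psi(V_1)d\lambda+CV_0^2$. By Lemma \ref{l:fl} and Jensen's inequality, $\E V_0^2\le C/n$.

For a set $G$, put $f_z=\I_Gk_2(\cdot,z)$ and
\[
U_l(z)=\sum_{j\le k,\ j\notin\T(0)}\big(\E[f_z(Y_j)|\F_l]-\pi_1f_z\big).
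\]
The omitted terms have total $L^1(\lambda)$ norm at most $2|\T(0)|$, and $\psi(u)\le2|u|$. By convexity,
\begin{equation}\label{one}
\E h_k\le\frac Cn+C\sup_G\E\,\I_\Omega\int\psi\big(U_{k-1}(z)/n\big)\lambda(dz).
\end{equation}

\smallskip
\emph{Step 5: the martingale.} Given the index sets of the tours, $U_n(z)$ is a sum of independent centred terms, one for each tour. By (F2), each is at most $C$ times the length of its tour. So $\E U_n(z)^2\le Cn$, and (\ref{vbe}) gives
\begin{equation}\label{mart}
\E\,\I_\Omega\psi\Big(\frac{U_{k-1}}n\Big)\le\frac Cn+2\sum_{l=n+1}^{k-1}\E\,\I_\Omega\psi\Big(\frac{U_l-U_{l-1}}n\Big).
\end{equation}
By (F1), $U_l-U_{l-1}=\xi_l-\E[\xi_l|\F_{l-1},J_l]$. Here $\xi_l$ is the sum of $\E[f_z(Y_j)|\F_l]$ over $j\le k$ in $\T(J_l)$, and $\xi_l=0$ if this is the first tour. Write $Y_{-j}=(Y_i)_{i\ne j}$. By Jensen's inequality, the $l$-th expectation on the right of (\ref{mart}) is at most
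\begin{equation}\label{inc}
4\,\E\,\I_\Omega|\T(J_l)|\sum_{j\in\T(J_l)\setminus\T(0)}\psi\big(n^{-1}\E[k_2(Y_j,z)|\F_l,Y_{-j}]\big).
\end{equation}

Let $N_j$ count the pairs $(k',e)$ with $J_{k',e}=j$, whether they are used or not. The \emph{satellites} of $j$ are the corresponding points $\zeta_{k',e}$, together with the neighbours of $Y_j$ in its tour. They are almost surely distinct. Let $\delta_j$ be their least mutual distance, or $1$ if there are fewer than two.

Apply Bayes' formula to $Y_j$ given $\F_l$ and $Y_{-j}$. The density is supported on the known ring. Each neighbour, and each jump from $Y_j$, contributes a factor comparable to $R_s(y,x)$, with $x$ the corresponding satellite. A selection without a jump contributes a factor between $1-\epsilon$ and $1$, up to a constant not depending on $y$. So the density is within a factor $C^{N_j+1}$ of one of those in Lemma \ref{l:star}. The $\lambda$-integral of the $j$-th summand in (\ref{inc}) is therefore at most
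\[
C^{N_j+1}\delta_j^{-\sigma q}n^{-q}.
\]

This bound does not involve the path of $X$. We remove the last dependence on it by summing over $J_{l,1},\dots,J_{l,d}$ in place of $J_l$. Condition on $\F_n$ and all the $J_{k',e}$, which leaves (F2) valid. Any two satellites then have joint density at most $CR_s*R_s$. By (\ref{pair}), the conditional mean of $\delta_j^{-\sigma q}$ is at most $C(N_j+2)^2$.

Next, given $\F_n$ and $J_{l,e}$, the variable $N_j$ is at most one plus a sum of independent Bernoulli variables of total mean $C\tau/n\le C$. Its exponential moments are thus bounded. Finally,
\[
\E\,\I_\Omega|\T(J_{l,e})|^2\le\frac Cn\sum_{j\le2n}\E|\T(j)|^2\le C.
\]
So the $\lambda$-integral of (\ref{inc}) is at most $Cn^{-q}$. By (\ref{one}) and (\ref{mart}),
\[
\sum_{k=n+1}^{n+\tau}\E h_k\le C\frac\tau n+C\frac{\tau^2}{n^q}.
\]
With (\ref{hell}) and the choice of $q$, this proves all the assertions about $\Delta$.

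\smallskip
\emph{Step 6: the conditional distance.} Take $\F_k=\Y\vee\sigma(X_{n:k})$. Then (\ref{one}) holds with $U_{k-1}(z)=\sum_{j\le k,\,j\notin\T(0)}(f_z(Y_j)-\pi_1f_z)$. Given the index sets of the tours, this is a sum of independent centred tour sums. By (\ref{vbe}) and (\ref{weak}),
\[
\E\int\psi(U_{k-1}/n)d\lambda\le C\sum_{j\le k}\E|\T(j)|\;\sup_y\int\psi\big(k_2(y,z)/n\big)\lambda(dz)\le Cn^{1-q(s)}.
\]
If $D=2s$, replace $s$ here by any smaller exponent. Thus $\Delta^*\to0$ when $\tau=o(n^{q(s)-1})$. This exponent is $s/(D-s)$ if $D>2s$, and $1$ if $D<2s$.
\end{proof}

\subsection{Bounded Densities}

\subsubsection{Strategy of the Proof}

Under (A5), the Gaussian signal $\vartheta$ turns out to be all that can be detected. The conditional relative entropy of a block can be computed one step at a time. It splits into the unconditional relative entropy and a mutual information, as in Duncan (1970). We use the fact that these two quantities are the suprema of their values on finite partitions from any generating algebra (Pinsker 1964). In particular, each is lower semicontinuous under weak convergence. Since their sum converges to the right limit, both must converge.

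\subsubsection{Main Result}

\begin{thm}\label{t:bdd}
Assume {\rm(A5)} and let $r\ge2$. The $A_l$ extend to Hilbert--Schmidt operators on $\HH_r$. Put
\[
F(\omega)=\sum_{l=1}^{r-1}(\omega^2+\tfrac14)^{-l}A_l^*A_l.
\]

{\rm(a)} Let $\gamma_j$ be the eigenvalues of the operator $\mathcal C_v$ on $L^2([0,v];\HH_r)$ with kernel $(2\pi)^{-1}\int e^{i\omega(u-u')}F(\omega)d\omega$. Then
\[
\Delta(n,\lfloor ne^v\rfloor-n)\longrightarrow\Big\|\bigotimes_jN(0,1+\gamma_j)-\bigotimes_jN(0,1)\Big\|_{\rm tv}.
\]
Under {\rm(A3)}, the horizon is $n$.

{\rm(b)} As $n\to\infty$,
\[
\frac{H(\Law(X_{0:n})\,|\,\Q_{X_0})}{\log n}\longrightarrow\kappa=\frac1{4\pi}\int_{\mathbb R}\tr\big[F(\omega)-\log({\rm Id}+F(\omega))\big]d\omega.
\]
Under {\rm(A3)}, $\kappa>0$. If $r=2$ and $\varsigma_j$ are the singular values of $A_1$, then
\[
\kappa=\frac18\sum_j\Big(\sqrt{1+4\varsigma_j^2}-1\Big)^2.
\]
\end{thm}

\begin{proof}
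The kernels $K_\mu$ and $P$ have $\pi$-densities $p_\mu$ and $p$ between $c$ and $C$. Define $\ell_{x,z}(y)$ by the formula for $L_rh(x,y)$, with $a_h(x,y)$ replaced by $\alpha(x,y)[k(y,z)-k(x,z)]/p(x,z)$. It is bounded, it belongs to $\HH_r$ as a function of $(x,z)$, and $T_rh(y)=\langle h,\ell_\cdot(y)\rangle$. If $\mu(E(x))>0$,
\begin{equation}\label{ratio}
\frac{p_\mu(x,z)}{p(x,z)}-1=\frac{\pi_{r-1}(E(x))}{\mu(E(x))}\,\mu(\ell_{x,z}).
\end{equation}
Each $\Lambda_l$ is given by a bounded signed kernel. So $A_l$ is an integral operator with bounded kernel $\Lambda_l\ell_{x,z}$, and is Hilbert--Schmidt. Hence $\vartheta$ takes values in $\HH_r$, with covariance operator $\mathcal C_v$ on $[0,v]$. By Lemma \ref{l:fl}(iii) and dominated convergence,
\[
k\iint\pi(dx)P(x,dz)\,\E[S_k(\ell_{x,z})^2]\to\sum_l\binom{2l-2}{l-1}\|A_l\|^2_{\rm HS}=\E\|\vartheta_0\|^2.
\]

The law of $X_k$ given $\Y$ has a $\pi$-density $\eta_k(z)=\int\eta_{k-1}(dx)p_{S_k}(x,z)\le C$. By (\ref{ratio}) and Lemma \ref{l:fl}(i), $\E\int(\eta_k-1)^2d\pi\to0$. Now insert (\ref{ratio}) into $(1+u)\log(1+u)-u=u^2/2+O(|u|^3)$. Lemma \ref{l:fl}(i) controls the cubic term, the ratio of ring masses and, through the Cauchy--Schwarz inequality, the replacement of $\eta_{k-1}$ by $1$. We obtain
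\begin{equation}\label{step}
\E H\big(K_{S_k}(X_{k-1},\cdot)\,|\,P(X_{k-1},\cdot)\big)=\frac{\E\|\vartheta_0\|^2+o(1)}{2k}.
\end{equation}

(a) Let $N=\lfloor ne^v\rfloor$. In an eigenbasis of $\mathcal C_v$, the limiting observation has independent $N(0,1+\gamma_j)$ coordinates. Its relative entropy with respect to white noise, and its mutual information with $\vartheta$, are
\[
H_v=\tfrac12\sum_j[\gamma_j-\log(1+\gamma_j)],\qquad I_v=\tfrac12\sum_j\log(1+\gamma_j).
\]
Their sum is $\frac12\tr\mathcal C_v=\frac v2\E\|\vartheta_0\|^2$. By the chain rule and (\ref{step}),
\[
H(\Law(X_{n:N})|\Q)+I(\Y;X_{n:N})=\E H(\Law(X_{n:N}|\Y)|\Q)\to H_v+I_v.
\]
The variables $Z^n$ are functions of the block, and the martingales $M^i$, $i<r$, are $\Y$-measurable. By Lemma \ref{l:fl}(ii) and lower semicontinuity, the two terms on the left have lower limits at least $H_v$ and $I_v$. Hence
\begin{equation}\label{ent}
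H(\Law(X_{n:N})|\Q)\to H_v.
\end{equation}

Fix $\delta>0$. Choose a finite partition into continuity sets, based on finitely many coordinates of $Z$, on which the limiting entropy and total variation distance are within $\delta$ of their full values. Pull it back by $Z^n$. Let $\tilde{\mathbb P}$ give each cell the same mass as $\Law(X_{n:N})$ does, and have the conditional laws of $\Q$ within cells. By (\ref{ent}) and the chain rule, $\limsup H(\Law(X_{n:N})|\tilde{\mathbb P})\le\delta$. Also $\|\tilde{\mathbb P}-\Q\|_{\rm tv}$ converges to the limiting distance on the partition. Pinsker's inequality now gives the limit in (a). It tends to $0$ with $v$, because $\tr\mathcal C_v$ does. With Theorem \ref{t:gen}(c), the horizon is $n$.

(b) Fix $v\ge1$, and cut time at $n_0=1$, $n_{j+1}=\lfloor n_je^v\rfloor$, so that $\log n_j\sim jv$. By the chain rule, an interval $[n,N]$ contributes
\[
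\E H\big(\Law(X_{n:N}|X_{0:n})\,|\,\Q_{X_n}\big).
\]
By convexity, this decreases if we condition on $X_n$ alone. It then tends to $H_v$, by (\ref{ent}) and $H(\Law(X_n)|\pi)\to0$. It increases if we condition on $\G_n$, and by (\ref{step}) it then equals
\[
H_v+I_v-I(\Y;X_{n:N}|\G_n)+o(1).
\]

Let $W$ be the increments of $B^1,\dots,B^{r-1}$ after time $1$. Let $\bar W$ and $\bar Z$ be finite-valued discretizations, by continuity sets, of finitely many of the corresponding rescaled martingale increments and of the $Z^n_t(h)$. In terms of Shannon entropy,
\[
I(\Y;X_{n:N}|\G_n)\ge{\rm Ent}(\bar W|\G_n)-{\rm Ent}(\bar W|\bar Z).
\]
The martingales have bounded increments, and their brackets converge in $L^1$. So their central limit theorem holds conditionally on $\G_n$, in probability. The right side therefore tends to the mutual information of the limiting discretized variables. Refining the discretizations gives $\liminf I(\Y;X_{n:N}|\G_n)\ge I(W;Z)$.

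Let $\vartheta^0$ be the part of $\vartheta$ driven by the Brownian motions before time $1$. Then
\[
I_v-I(W;Z)=I(\vartheta;Z|W)\le\tfrac12\int_0^\infty\E\|\vartheta_u^0\|^2du=:C_0<\infty.
\]
Thus the contributions of the intervals lie asymptotically between $H_v$ and $H_v+C_0$. The entropy of $X_{0:n}$ increases with $n$, so every limit point of the ratio in (b) lies between $H_v/v$ and $(H_v+C_0)/v$.

It remains to show that $H_v/v\to\kappa$, for which we use the trace method of Kac (1954). The kernel of $\mathcal C_v$ decays exponentially in trace norm. Hence $v^{-1}\tr\mathcal C_v^m\to(2\pi)^{-1}\int\tr F(\omega)^md\omega$ for every $m\ge1$. All the spectra lie in a fixed compact interval, on which $1-x^{-1}\log(1+x)$ is a uniform limit of polynomials. This proves the limit. Under (A3) we have $A_1\neq0$, so $\kappa>0$. The formula for $r=2$ follows from
\[
\int_{\mathbb R}\log\frac{\omega^2+b^2}{\omega^2+1/4}\,d\omega=2\pi\big(b-\tfrac12\big),\qquad b^2=\tfrac14+\varsigma_j^2.\qedhere
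\]
\end{proof}

\noindent\emph{\textbf{Remark 3}. Logarithmic growth of relative entropy is familiar for Bayes mixtures, where each unknown parameter costs $\frac12\log n$ (Clarke \& Barron 1990). Here the unknown quantity is the error of the feeding chain, which shrinks at the same rate as it is learnt. The cost of each direction therefore depends on its signal-to-noise ratio, and infinitely many directions have a finite total cost.}

\medskip\noindent\emph{\textbf{Remark 4}. Two points are left open by Theorem \ref{t:main}. In the critical dimensions it gives the exponent of the horizon, but not the logarithmic correction. Also, its proof does not extend as it stands to $r\ge3$, since the tours of the feeding process are then linked through the level below and (F1) fails.}

\vspace{0.1in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2007). A note on convergence of the equi-energy sampler. arXiv:0711.0164.
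\item {\sc Atchad\'e}, Y. \& {\sc Wang}, Y.~(2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. {\it J. Appl. Probab.}, {\bf 52}, 811--825.
\item {\sc Bercu}, B., {\sc Del Moral}, P. \& {\sc Doucet}, A.~(2012). Fluctuations of interacting Markov chain Monte Carlo methods. {\it Stochastic Process. Appl.}, {\bf 122}, 1304--1331.
\item {\sc Clarke}, B. S. \& {\sc Barron}, A. R.~(1990). Information-theoretic asymptotics of Bayes methods. {\it IEEE Trans. Inform. Theory}, {\bf 36}, 453--471.
\item {\sc Diaconis}, P. \& {\sc Freedman}, D.~(1980). Finite exchangeable sequences. {\it Ann. Probab.}, {\bf 8}, 745--764.
\item {\sc Duncan}, T. E.~(1970). On the calculation of mutual information. {\it SIAM J. Appl. Math.}, {\bf 19}, 215--220.
\item {\sc Fort}, G., {\sc Moulines}, E. \& {\sc Priouret}, P.~(2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. {\it Ann. Statist.}, {\bf 39}, 3262--3289.
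\item {\sc Fort}, G., {\sc Moulines}, E., {\sc Priouret}, P. \& {\sc Vandekerkhove}, P.~(2014). A central limit theorem for adaptive and interacting Markov chains. {\it Bernoulli}, {\bf 20}, 457--485.
\item {\sc Han}, Y. \& {\sc Niles-Weed}, J.~(2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item {\sc Kabanov}, Yu. M., {\sc Liptser}, R. Sh. \& {\sc Shiryaev}, A. N.~(1986). On the variation distance for probability measures defined on a filtered space. {\it Probab. Theory Related Fields}, {\bf 71}, 19--35.
\item {\sc Kac}, M.~(1954). Toeplitz matrices, translation kernels and a related problem in probability theory. {\it Duke Math. J.}, {\bf 21}, 501--509.
\item {\sc Kou}, S. C., {\sc Zhou}, Q. \& {\sc Wong}, W. H.~(2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. {\it Ann. Statist.}, {\bf 34}, 1581--1619.
\item {\sc Murdoch}, D. J. \& {\sc Green}, P. J.~(1998). Exact sampling from a continuous state space. {\it Scand. J. Statist.}, {\bf 25}, 483--502.
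\item {\sc Pillai}, N. S. \& {\sc Smith}, A.~(2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.
\item {\sc Pinsker}, M. S.~(1964). {\it Information and Information Stability of Random Variables and Processes}. Holden-Day: San Francisco.
\item {\sc Schreck}, A., {\sc Fort}, G. \& {\sc Moulines}, E.~(2013). Adaptive equi-energy sampler: convergence and illustration. {\it ACM Trans. Model. Comput. Simul.}, {\bf 23}; arXiv:1207.0662.
\item {\sc von Bahr}, B. \& {\sc Esseen}, C.-G.~(1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.}, {\bf 36}, 299--303.
\end{list}
\end{document}
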